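# Wasserstein Influence with Finitely Many Seeds: When Is Attribution Distributional?

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional training data attribution scores an example by how far its removal moves the law of the trained model. To compute the score, one trains $n$ seeds, displaces each by its predicted response, and takes the Wasserstein distance between the two point clouds. We ask what this number measures. For a $d$-dimensional measurement and $N$ training examples, the answer depends on $n/N^d$. If this ratio tends to zero, the score is the root-mean-square *fixed-seed* influence. It tends to the distributional influence only if the ratio diverges, unless the two already coincide. For scalar measurements we find the whole crossover explicitly. For influence functions acting on the weights we prove a sharp phase transition: below $c_*N^d$ seeds, the score is *exactly* the fixed-seed score with high probability. The constant $c_*$ is determined by first-passage percolation and the circulation of the influence function. We also determine the worst-case number of seeds for actual retraining up to a logarithm, and give a modified algorithm whose consistency needs no relation between $n$ and $N$.

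## 1 Introduction

Training is random, so removing an example changes a distribution over models. Mlodozeniec et al. [1] make this change the target of attribution, calling the task *distributional* training data attribution (d-TDA).

**Wasserstein influence.** One of their scores is the distance $\mathcal W_2$ between the laws of a measurement before and after removal. Their Algorithm 1 estimates it by training several seeds, moving each by $1/N$ times its response, and comparing the two empirical distributions. They use this to rank the training images of a diffusion model, and recommend Wasserstein influence for benchmarking.

**Does the score forget the seeds?** Two distributions can be close even when every individual run moves, because the runs can trade places. This is what separates distributional from fixed-seed attribution. In a finite ensemble, however, a run can only trade places with another run that happens to be nearby, and one example moves each run very little. We therefore ask: *how many seeds does it take before the computed score is distributional at all?* To our knowledge this question has not been studied.

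**Core contributions.** (1) The transition from fixed-seed to distributional influence occurs at $n\asymp N^d$ in every dimension, with no logarithmic correction (Section 3). (2) We compute the crossover for scalar measurements (Section 4.1). (3) For influence functions on the weights, we prove a sharp threshold and identify its constant (Section 4.2). (4) We give a remedy, and nearly matching upper and lower bounds for retraining that need no regularity (Section 5). All proofs are in Section A.

## 2 Background

**Seeds and responses.** A seed yields a measurement $M=m(\boldsymbol\theta^*)\in\mathbb R^d$ and a response $R=\nabla m^\top\boldsymbol r\in\mathbb R^d$. Here $\boldsymbol r$ may come from influence functions (IFs) [2] or unrolled differentiation [3]. The predicted measurement after removal is $M+\varepsilon R$, with $\varepsilon=1/N$. Let $\mu_\varepsilon$ be its law, and let $\hat\mu_\varepsilon$ be its empirical law over independent seeds $(M_i,R_i)_{i\le n}$.

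**The computed score.** We square and rescale the Wasserstein influence. The target is $I_\varepsilon:=\varepsilon^{-2}\mathcal W_2^2(\mu_0,\mu_\varepsilon)$, and the algorithm of [1] returns

$$\hat I=\hat I_{n,\varepsilon}:=\frac{\mathcal W_2^2(\hat\mu_0,\hat\mu_\varepsilon)}{\varepsilon^2}=\min_{\sigma}\frac1n\sum_{i=1}^n|R_i-u_i^\sigma|^2,\qquad u_i^\sigma:=\frac{M_{\sigma(i)}-M_i}{\varepsilon},\tag{1}$$

where $\sigma$ ranges over permutations.

**Two notions of influence.** Matching each seed to itself gives the *fixed-seed score* $\hat F:=\frac1n\sum_i|R_i|^2$, with mean $F:=\mathbb E|R|^2$.

Let $\Pi R$ be the orthogonal projection of $R$ in $L^2$ onto the closure of $\{\nabla\phi(M):\phi\in C_c^\infty\}$. Put

$$D:=\mathbb E|\Pi R|^2,\qquad S:=R-\Pi R,\qquad\text{so that}\quad F=D+\mathbb E|S|^2 .$$

As is familiar from Wasserstein geometry [4, Ch. 8], the residual $S$ moves individual runs without moving their law to first order. For $d=1$, $\Pi R=\mathbb E[R\mid M]$.

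**First-passage percolation.** Take a Poisson process of intensity $a$ in $\mathbb R^d$, $d\ge2$, and let $q(x)$ be its point nearest to $x$. Let $T_a(x,y)$ be the least sum of squared step lengths over paths through the process from $q(x)$ to $q(y)$. Howard and Newman [5] proved that there is a constant $\kappa_d\in(0,\infty)$ with

$$T_1(0,x)/|x|\to\kappa_d\quad\text{almost surely and in mean, as }|x|\to\infty.\tag{2}$$

We write $\omega_d$ for the volume of the unit ball, and "w.h.p." for "with probability tending to one".

## 3 How many seeds does Wasserstein influence need?

In Theorems 1–3 the law of $(M,R)$ is fixed, while $n\to\infty$, $\varepsilon\to0$ and $n\varepsilon^d\to c\in[0,\infty]$. We assume the following.

**A1.** $M$ has a continuous, everywhere positive density $\rho$, and $\mathbb E|R|^2<\infty$.

**Theorem 1. (The transition is at $N^d$ seeds).** Under A1, $I_\varepsilon\to D$. Moreover:

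1. If $c=0$, then $\hat I\to F$ in $L^1$.
2. If $c=\infty$, then $\hat I\to D$ in $L^1$.
3. If $c<\infty$, then $\liminf\mathbb E\hat I\ge D+\mathbb E\big[|S|^2e^{-c\,\omega_d\rho(M)|S|^d}\big]$.

In particular, when $F\neq D$, the score is consistent if and only if $n\varepsilon^d\to\infty$.

*Proof sketch.* Gradient fields sum to almost zero around the cycles of a permutation, so only $S$ can be cancelled by exchanging seeds. An isolated seed cannot be exchanged profitably. When seeds are dense, we smooth both clouds and cancel $S$ with a divergence-free flux. ■

**Commentary on Theorem 1.** Part 2 does not follow by comparing each cloud with its own law. That costs at least order $1/n$ in $\mathcal W_2^2$ for $d=1$, and $(\log n)/n$ for $d=2$ even with uniform points [6]. These errors can far exceed the signal $\varepsilon^2$. They cancel because the clouds share their seeds.

**Remark 1. (Finitely many seeds).** For every $n$ and $\varepsilon$, and every law with a bounded density,

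$$\mathbb E|\hat F-\hat I|\le\mathbb E\Big[|R|^2\min\big\{1,\;n\,\omega_d\|\rho\|_\infty(\varepsilon|R|)^d\big\}\Big].\tag{3}$$

What matters is the number of other seeds within one displacement of a given seed. The diffusion experiment of [1] uses five seeds. If an example's displacement is small compared with the gaps between those five measurements, its score is essentially the fixed-seed score.

## 4 How does the score become distributional?

We now look inside the window $0<c<\infty$.

### 4.1 Scalar measurements: a gradual crossover

For $d=1$, define

$$a_\pm(x,t):=\rho(x)\,\mathbb E\big[(\pm(R-t))_+\mid M=x\big].$$

Let $\psi(a,b)$ be the expected minimum of two independent Poisson variables with means $a$ and $b$.

**Theorem 2. (The scalar crossover).** Under A1, with $d=1$ and $0<c<\infty$, $\hat I$ converges in $L^1$ to

$$\Phi(c):=F-\frac2c\iint_{\mathbb R^2}\psi\big(c\,a_+(x,t),\,c\,a_-(x,t)\big)\,dx\,dt .\tag{4}$$

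If $F\ne D$, then $\Phi$ decreases strictly from $\Phi(0+)=F$ to $\Phi(\infty)=D$.

*Proof sketch.* The optimal matching sorts the seeds. Its saving over the identity is an integral of the minimum of two crossing counts, and these counts are asymptotically independent and Poisson. ■

### 4.2 Influence functions on the weights: a sharp threshold

When the measurement is the weight vector, the IF response $\nabla^2\mathcal L(M)^+\nabla\ell_k(M)$ is a function of $M$. Nearby seeds then move almost in parallel, so exchanging them gains nothing. Consider the following additional assumptions.

**A2.** $d\ge2$, and $R=v(M)$ for a Lipschitz vector field $v$.

**A3.** $|x|^d\rho(x)\to0$ as $|x|\to\infty$.

Taking the supremum over closed polygons $\gamma$, define

$$\chi:=\sup_\gamma\frac{\oint_\gamma v\cdot dx}{\oint_\gamma\rho^{-1/d}\,|dx|},\qquad c_*:=\Big(\frac{\kappa_d}{2\chi}\Big)^d.\tag{5}$$

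By A2 and A3, $|v|\rho^{1/d}$ is bounded, so $\chi<\infty$. Also, $\chi=0$ exactly when $v$ is a gradient, and then $c_*=\infty$.

**Theorem 3. (A sharp seed threshold).** Suppose that A1–A3 hold.

1. If $c<c_*$, then w.h.p. $\hat I=\hat F$ exactly.
2. If $c_*<c<\infty$, then $\hat F-\hat I$ is bounded away from zero in probability:
$$\lim_{g\downarrow0}\liminf_{n\to\infty}\mathbb P(\hat F-\hat I\ge g)=1.$$

*Proof sketch.* Only long cycles of seeds can improve on the identity. Passing seeds around a loop $\gamma$ saves $2\varepsilon\oint v\cdot dx$. It costs the sum of the squared hops, whose minimum is asymptotically $\kappa_dn^{-1/d}\oint\rho^{-1/d}|dx|$. Below $c_*$ we exclude all cycles simultaneously. Above $c_*$ we fractionally pack order $n^{1-1/d}$ profitable loops. ■

**Commentary on Theorem 3.** Below the threshold, solving the transport problem adds nothing to the fixed-seed score. The first profitable cycle and an order-one saving appear at the same constant. This differs from independent Gaussian displacements, for which the identity already starts to fail at $n\asymp\varepsilon^{-d/2}$ [7]. The number $\chi^2/2$ is Mañé's critical value [8] for the Lagrangian $\frac12\rho^{-2/d}|\dot x|^2-v\cdot\dot x$.

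**Remark 2. (Least squares).** With Hessian $H$ and example $(x_k,y_k)$, the IF field is $v(\boldsymbol\theta)=H^{-1}x_k(x_k^\top\boldsymbol\theta-y_k)$. Let $A$ be the antisymmetric part of $H^{-1}x_kx_k^\top$. Any nondegenerate Gaussian law for the weights satisfies A1–A3. Thus, for $x_k\ne0$, the threshold is finite exactly when $x_k$ is not an eigenvector of $H$. For isotropic Gaussian weights of any variance,

$$c_*=\Big(\frac{\kappa_d\sqrt{\pi e/(2d)}}{\|A\|_{\rm op}}\Big)^d\ \ge\ \|A\|_{\rm op}^{-d}.$$

**Key takeaways from Section 4.** For scalar measurements, the score becomes distributional gradually, through local exchanges of seeds. For IFs on the weights, it remains the fixed-seed score until seeds can be passed profitably around a macroscopic loop.

## 5 Wasserstein Influence in Practice

**Rankings can reverse.** Take least squares with $H=I$, weights $\mathcal N(\boldsymbol\theta^*,I)$ in $\mathbb R^2$, and the first weight as the measurement. Consider two examples fitted exactly by $\boldsymbol\theta^*$, with inputs $(1,0)$ and $(\frac12,3)$. Their IF responses give $(F,D)=(1,1)$ and $(\frac{37}{16},\frac1{16})$. So the second example is ranked higher w.h.p. when $1\ll n\ll N$, and lower w.h.p. when $n\gg N$. A ranking can therefore look stable as seeds are added and still be wrong.

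**A remedy.** Once the responses are known, nothing forces us to use the step $1/N$.

**Alg. 1. Wasserstein influence with an enlarged step.**

1. Compute $(M_i,R_i)$ for $n$ seeds.
2. Choose $h_n\to0$ with $nh_n^d\to\infty$, for example $h_n=n^{-1/(2d)}$.
3. Report $N^{-1}(\hat I_{n,h_n})^{1/2}$.

By Theorem 1, both $\hat I_{n,h_n}$ and $I_{1/N}$ tend to $D$. Hence, under A1 with $D>0$, the relative error for $\mathcal W_2(\mu_0,\mu_{1/N})$ tends to zero in probability as $n,N\to\infty$, *at any relative speed*. This removes the sampling bias. It does not correct an inaccurate response.

**Actual retraining.** Now let $X$ and $Y$ be the measurements before and after retraining with the same seed. Their law may depend on $N$, have atoms, or involve rare jumps between basins. Let $W$ be the distance $\mathcal W_2$ between their laws, and $\hat W$ its empirical version from $n\ge2$ independent pairs. Put $r_n=1/n$ for $d=1$, $r_n=(\log n)/n$ for $d=2$, and $r_n=n^{-2/d}$ for $d\ge3$.

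**Theorem 4. (Worst-case number of seeds).** Consider all laws of $(X,Y)$ on $[0,1]^d\times[0,1]^d$ with $\mathbb E|X-Y|^2\le\varepsilon^2$. There are constants $C_d,c_d>0$ such that:

1. Every such law satisfies $\mathbb E|\hat W^2-W^2|\le C_d\,\varepsilon^2(r_n/\varepsilon^2)^{1/3}$.
2. If $\varepsilon$ is small and $n\le\max\{\varepsilon^{-2},\,\varepsilon^{-d}/\log(1/\varepsilon)\}$, every estimator of $W^2$ has expected absolute error at least $c_d\varepsilon^2$ for some such law.

*Proof sketch.* The saving over the same-seed coupling is the minimum of a nonnegative empirical risk, which we control in relative error, one level set at a time. The lower bound embeds $L_1$ distance estimation. ■

**Commentary on Theorem 4.** Take $\varepsilon=1/N$ and ask for error $o(\varepsilon^2)$. The general plug-in bounds [9, 10] do not use the pairing. The resulting thresholds for $n$ compare as follows.

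| $d$ | Sufficient by [9, 10] | Sufficient by Theorem 4 | Necessary |
|---|---|---|---|
| 1 | $N^4$ | $N^2$ | $N^2$ |
| 2 | $N^4$ | $N^2\log N$ | $N^2$ |
| 3 | $N^4$ | $N^3$ | $N^3/\log N$ |
| 4 | $N^4\log^2N$ | $N^4$ | $N^4/\log N$ |
| $\ge5$ | $N^d$ | $N^d$ | $N^d/\log N$ |

The lower bound also shows that no remedy like Alg. 1 can work uniformly over all these laws.

## 6 Conclusion

Empirical Wasserstein influence is a fixed-seed score until the seeds are dense on the scale of one example's effect. We located this transition in every dimension, computed it for scalars, and showed that its onset is sharp for IFs on the weights. We have not determined the limiting curve above $c_*$ or removed the logarithmic gaps in Theorem 4. The size of the effect in large models remains to be measured.

## A Proofs

### A.1 Proof of Theorem 1: The transition is at $N^d$ seeds

Write $\|u\|_n^2=\frac1n\sum_i|u_i|^2$, and write $\hat I(R)$ to show the dependence on the response. By (1), $\hat I(R)^{1/2}$ is the distance from $(R_i)$ to a set that contains $0$ and depends only on the $M_i$. Hence $\hat I\le\hat F$ and

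$$\mathbb E|\hat I(R)-\hat I(R')|\le\|R-R'\|_{L^2}\big(\|R\|_{L^2}+\|R'\|_{L^2}\big).\tag{6}$$

Expanding the square in (1) gives

$$\hat F-\hat I=\max_\sigma\frac1n\sum_i\big(2R_i\cdot u^\sigma_i-|u^\sigma_i|^2\big).\tag{7}$$

**Lemma A.1.** $\hat I(R)-\hat I(S)\to D$ in $L^1$.

*Proof.* Let $R'=R-\nabla\phi(M)$ with $\phi\in C_c^\infty$. Since $\sum_i[\phi(M_{\sigma(i)})-\phi(M_i)]=0$, Taylor's theorem gives

$$\Big|\frac2n\sum_i\nabla\phi(M_i)\cdot u_i^\sigma\Big|\le\varepsilon\|\nabla^2\phi\|_\infty\|u^\sigma\|_n^2 .$$

A maximiser in (7) has $\|u^\sigma\|_n\le2\|R\|_n$, and likewise for $R'$. So the values of (7) for $R$ and $R'$ differ by $O(\varepsilon)$ in $L^1$. By the law of large numbers, $\hat I(R)-\hat I(R')\to F-\mathbb E|R'|^2$ in $L^1$. Let $\nabla\phi(M)\to\Pi R$ and apply (6). ■

**Lemma A.2.** If $n\varepsilon^d\to\infty$, then $\limsup\mathbb E\hat I\le D$.

*Proof.* Put $j(x)=\rho(x)\mathbb E[R\mid M=x]$. We first show that, for each smooth divergence-free field $w$ supported in a ball $B$,

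$$\limsup\mathbb E\hat I\le\int|j-w|^2/\rho .\tag{8}$$

Both sides are continuous in $R\in L^2$, the left by (6). So we may assume that $R$ takes finitely many values, with $|R|\le R_*$. We may also assume that $R=0$ on an event of positive probability independent of $M$. Call the seeds in this event *lazy*.

*Smoothing.* Take the probability kernel $K(z)\propto(1+|z|^2)^{-(d+3)/2}$, which has finite variance. Choose $b=o(\varepsilon)$ with $nb^d\to\infty$, and put $K_b=b^{-d}K(\cdot/b)$. For $t\in[0,1]$ define

$$\hat\rho_t=\frac1n\sum_iK_b(\cdot-M_i-t\varepsilon R_i),\qquad \hat\jmath_t=\frac1n\sum_iR_iK_b(\cdot-M_i-t\varepsilon R_i).$$

Then $\partial_t\hat\rho_t+\varepsilon\operatorname{div}(\hat\jmath_t-w)=0$. Smoothing moves each cloud by $O(b)$ in $\mathcal W_2$. The Benamou–Brenier formula [11] bounds $\mathcal W_2^2$ by the kinetic energy of any connecting solution of the continuity equation, so

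$$\hat I^{1/2}\le\Big(\int_0^1\!\!\int\frac{|\hat\jmath_t-w|^2}{\hat\rho_t}\,dx\,dt\Big)^{1/2}+O(b/\varepsilon).\tag{9}$$

*Convergence.* The means of $\hat\rho_t$ and $\hat\jmath_t$ are finite sums of mollified translates of fixed integrable functions. They converge to $\rho$ and $j$ in $L^1$, uniformly in $t$. The variances at $x$ are at most $C\,\mathbb E\hat\rho_t(x)/(nb^d)$. Cauchy–Schwarz on compact sets, and tightness outside them, give $\mathbb E\|\hat\rho_t-\rho\|_1+\mathbb E\|\hat\jmath_t-j\|_1\to0$ uniformly in $t$.

*Uniform integrability.* The integrand in (9) is at most $2R_*^2\hat\rho_t+2|w|^2/\hat\rho_t$. For small $c_0>0$, the event $\Omega_n$ that $B$ contains at least $c_0n$ lazy seeds holds w.h.p. On $\Omega_n$ we have $\hat\rho_t\ge c_1b^3$ throughout $B$.

For $x\in B$ and $1\le r\le1/b$, the number of lazy seeds in $B(x,rb)$ is binomial with mean at least $c_2nb^dr^d$. For large $n$, Chernoff's bound shows that it exceeds half its mean except with probability at most $e^{-r}$. In that case $\hat\rho_t(x)\ge c_1r^{-3}$, after decreasing $c_1$. Therefore

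$$\mathbb P\big(\Omega_n,\ \hat\rho_t(x)<c_1r^{-3}\big)\le e^{-r}\quad\text{for all }r\ge1 .$$

So $\mathbb 1_{\Omega_n}/\hat\rho_t(x)$ is bounded in $L^2$, uniformly in $t$ and $x\in B$. By Vitali's theorem, the expectation on $\Omega_n$ of the integral in (9) tends to $\int|j-w|^2/\rho$. Off $\Omega_n$ we use $\hat I\le R_*^2$. This proves (8).

*Optimising over $w$.* The infimum of the right side of (8) is $\|f\|^2_{L^2(\rho)}$, where $f$ is the component of $j/\rho$ orthogonal to every $w/\rho$. Then $f\in L^2_{\rm loc}$ and $\int f\cdot w=0$ for all $w$. By de Rham's lemma, $f=\nabla\phi$ with $\phi\in H^1_{\rm loc}$.

Truncate $\phi$, multiply it by slowly varying cut-offs, and mollify. Since $\rho$ is integrable and locally bounded, this exhibits $f$ as an $L^2(\rho)$ limit of gradients of test functions. Thus $\|f\|^2=\mathbb E[f(M)\cdot R]=\mathbb E[f(M)\cdot\Pi R]\le\|f\|\sqrt D$. ■

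*Proof of Theorem 1.* The two lemmas give $\mathbb E\hat I(S)\to0$ when $c=\infty$, and hence part 2.

If the open ball $B(M_i+\varepsilon S_i,\varepsilon|S_i|)$ contains no $M_j$, then $|S_i-u_i^\sigma|\ge|S_i|$ for every $\sigma$. Given $(M_i,S_i)$, this has probability tending to $e^{-c\omega_d\rho(M_i)|S_i|^d}$. Lemma A.1 now gives part 3. For $c=0$ it gives $\mathbb E\hat I\to F$, and part 1 follows because $\hat I\le\hat F$. The same argument with $R$ in place of $S$, and a union bound, gives (3).

Since $\hat I\le\hat F$ is uniformly integrable, consistency in probability forces $\mathbb E\hat I\to D$. When $F\ne D$, part 3 rules this out along any subsequence with finite $c$.

It remains to show that $I_\varepsilon\to D$. Averaging optimal empirical couplings gives $I_\varepsilon\le\mathbb E\hat I_{n,\varepsilon}$ for all $n$, so $\limsup I_\varepsilon\le D$. Conversely, let $(X,Y)$ couple $\mu_0$ and $\mu_\varepsilon$ optimally, and expand both sides of $\mathbb E[\phi(Y)-\phi(X)]=\mathbb E[\phi(M+\varepsilon R)-\phi(M)]$. This gives $\mathbb E[\nabla\phi(M)\cdot R]\le\|\nabla\phi(M)\|_{L^2}I_\varepsilon^{1/2}+O(\varepsilon)$ for each $\phi\in C_c^\infty$, so $\liminf I_\varepsilon\ge D$. ■

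### A.2 Proof of Theorem 2: The scalar crossover

Define the crossing counts

$$Z_+(x,t)=\#\{i:x-\varepsilon(R_i-t)<M_i\le x\},\qquad Z_-(x,t)=\#\{i:x<M_i\le x+\varepsilon(t-R_i)\}.$$

The distribution function of $\hat\mu_0$ at $x$, minus that of $\hat\mu_\varepsilon$ at $x+\varepsilon t$, equals $(Z_+-Z_-)/n$. So under the monotone coupling $(\xi,\xi')$ of these measures, which is optimal, the event $\{\xi\le x,\ \xi'>x+\varepsilon t\}$ has mass $(Z_+-Z_-)_+/n$. Also,

$$(\xi'-\xi)_+^2=2\varepsilon\iint_{t>0}\mathbb 1\{\xi\le x,\ \xi'>x+\varepsilon t\}\,dx\,dt .$$

Rightward moves therefore contribute $\frac2{n\varepsilon}\iint_{t>0}(Z_+-Z_-)_+$ to $\hat I$. They contribute $\frac2{n\varepsilon}\iint_{t>0}Z_+$ to $\hat F$. Treating leftward moves symmetrically gives

$$\hat F-\hat I=\frac2{n\varepsilon}\iint_{\mathbb R^2}\min(Z_+,Z_-)\,dx\,dt .\tag{10}$$

*Finitely valued responses.* Suppose $R$ takes finitely many values, with $|R|\le R_*$. The integrand in (10) vanishes for $|t|>R_*$. By Lebesgue differentiation, $\mathbb EZ_\pm\to c\,a_\pm$ almost everywhere. The counts are two cells of a multinomial vector, so they converge to independent Poisson variables, with bounded second moments. Thus $\mathbb E\min(Z_+,Z_-)\to\psi(ca_+,ca_-)$.

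This expectation is at most $\mathbb EZ_+$, and $\int\mathbb EZ_+\,dx=n\varepsilon\int a_+\,dx$. Generalised dominated convergence gives $\mathbb E\hat I\to\Phi(c)$.

Sorting moves each point by at most $R_*\varepsilon$. Deleting a seed and joining its two partners therefore raises the total cost $n\hat I$ by at most $9R_*^2$. Inserting a seed matched to itself raises it by at most $R_*^2$. So replacing one seed changes $\hat I$ by at most $10R_*^2/n$, and the Efron–Stein inequality gives $\operatorname{Var}\hat I\to0$.

*General responses.* By (6), it suffices to check that $\Phi(c)$ is continuous in $R\in L^2$. The function $\psi$ is 1-Lipschitz in each argument, and $\psi(a,b)\le\min(a,b)$. In the integral term of (4), the part with $|t|\le T$ thus changes by at most $8T\|R-R'\|_{L^1}$. The remainder is at most $\mathbb E(|R|-T)_+^2$. Continuity follows.

*Shape of $\Phi$.* Let $\Sigma_c$ be the difference of independent Poisson processes of rates $a$ and $b$ at time $c$. Then $\psi(ca,cb)/c=a-\mathbb E(\Sigma_c/c)_+$. For $c'>c$ we have $\mathbb E[\Sigma_c/c\mid\Sigma_{c'}]=\Sigma_{c'}/c'$. By Jensen's inequality, $\psi(ca,cb)/c$ increases, strictly if $ab>0$, and its limits are $0$ and $\min(a,b)$. Finally, $2\iint\min(a_+,a_-)=\mathbb E\operatorname{Var}(R\mid M)=F-D$. ■

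### A.3 Proof of Theorem 3: A sharp seed threshold

Put $\kappa=\kappa_d$, $s=n^{-1/d}$ and $\alpha=c^{1/d}$, so that $\varepsilon/s\to\alpha$. Write $\langle x\rangle=1+|x|$. Choose $L$ with $\operatorname{Lip}(v)\le L$ and $|v(x)|\le L\langle x\rangle$.

For a walk $x_0,\dots,x_k$ through sample points, with steps $\Delta_i=x_{i+1}-x_i$, define

$$G=\sum_i v(x_i)\cdot\Delta_i,\qquad \mathcal E=\frac1s\sum_i|\Delta_i|^2,\qquad \ell=\sum_i|\Delta_i| .$$

By (7), each cycle of a permutation contributes

$$\frac{2\varepsilon G-s\mathcal E}{n\varepsilon^2}\tag{11}$$

to the saving over the identity.

**Lemma A.3.** For each $\chi'>\chi$, w.h.p. every closed walk satisfies $G\le(\chi'/\kappa)\mathcal E$.

*Proof.* Both sides are additive over edges, so it suffices to treat simple cycles. Fix $\chi''\in(\chi,\chi')$.

*Step 1: capping the metric.* Let $\varrho(x)=\min\{\rho(x)^{-1/d},\Lambda\langle x\rangle\}$, and define the action

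$$\mathcal A(\gamma)=\int_\gamma\big(\chi''\varrho\,|dx|-v\cdot dx\big).$$

We claim that, for large $\Lambda$, $\mathcal A\ge0$ on all closed polygons.

By A3, $\chi''\rho^{-1/d}\ge(L+1)\langle x\rangle$ outside some closed ball $B_0=\bar B(0,r_0)$. If $\chi''\Lambda\ge L+1$, every arc outside $B_0$ has action at least its length. This settles polygons that miss $B_0$.

Chords of $B_0$ have action at most some $C_0$ independent of $\Lambda$. Enlarge $\Lambda$ until $\varrho=\rho^{-1/d}$ on $\bar B(0,r_0+C_0)$. Replace each excursion from $B_0$ that leaves this larger ball by its chord. This does not increase the action, and the new polygon has nonnegative action by (5).

*Step 2: controlling lengths.* Let $\bar\rho(y)$ be the supremum of $\rho$ on $B(y,\langle y\rangle/2)$. Put

$$\lambda(y)=\pi\big(2en\bar\rho(y)\big)^{2/d},\qquad\beta(y)=s\langle y\rangle\sqrt{\lambda(y)} .$$

The function $\beta$ does not depend on $n$. By A3 it vanishes at infinity and has a finite supremum $\beta_*$.

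Condition on one sample point $y$, and sum $e^{k-\lambda(y)s\mathcal E}$ over all self-avoiding walks from $y$ in $B(y,\langle y\rangle/2)$, where $k\ge1$ counts steps. The expectation is at most

$$\sum_{k\ge1}\big(en\bar\rho(y)(\pi/\lambda(y))^{d/2}\big)^k=1 .$$

By Markov's inequality and a union bound over $y$, w.h.p. all such walks have $k\le\lambda(y)s\mathcal E+2\log n$.

Fix $\delta\le1/4$. A *piece* is a walk from $y$ to $y'$ whose vertices, except possibly the last, are distinct and lie in $B(y,\delta\langle y\rangle)$. Put $\zeta=\sqrt{3s\log n}\to0$. Since $\ell^2\le ks\mathcal E$, every piece satisfies

$$\ell^2\le\frac{\beta(y)^2\mathcal E^2}{\langle y\rangle^2}+\zeta^2\mathcal E,\qquad\text{and so}\qquad\langle y\rangle\ell\le\beta(y)\mathcal E+\zeta\big(\mathcal E+\langle y\rangle^2\big).\tag{12}$$

*Step 3: the cost of a short piece.* Call a piece *short* if $|y'-y|\le2\delta\langle y\rangle$. Given $\eta>0$, we claim that for small $\delta$, w.h.p. all short pieces satisfy

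$$\kappa\int_{[y,y']}\varrho\,|dx|\le(1+\eta)\mathcal E+o(1)\big(\mathcal E+\langle y\rangle^2\big).\tag{13}$$

Here and below, $o(1)$ is uniform over pieces.

Choose $r_1$ with $\beta(y)\le1/(2\Lambda\kappa)$ for $|y|>r_1$. For such $y$, the integral is at most $2\Lambda\langle y\rangle\ell$, and (12) gives (13).

For $|y|\le r_1$ we use a consequence of (2). On any bounded set $B$,

$$\sup_{x,x'\in B}\big|a^{1/d}T_a(x,x')-\kappa|x-x'|\big|\to0\quad\text{in probability as }a\to\infty.$$

For fixed $x$ this follows by scaling and stationarity. The triangle inequality extends it from a finite net to all $x$.

For small $\delta$, each short piece with $|y|\le r_1$ lies in one of finitely many balls $B$ with $\max_B\rho\le(1+\eta)\min_B\rho$. The sample in $B$ can be coupled to lie w.h.p. inside a Poisson process of intensity $a=(1+\eta)n\max_B\rho$. Then $s\mathcal E\ge T_a(y,y')$, which gives (13) since $(1+\eta)^{2/d}\le1+\eta$.

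*Step 4: an inequality for all pieces.* We claim that

$$G+\mathcal A([y,y'])\le\Big(\frac{\chi''(1+\eta)}\kappa+2L\delta\beta_*\Big)\mathcal E+o(1)\big(\mathcal E+\langle y\rangle^2\big).\tag{14}$$

Every piece has $|G-v(y)\cdot(y'-y)|\le L\delta\langle y\rangle\ell$. For a short piece, $v(y)\cdot(y'-y)$ differs from $\int_{[y,y']}v\cdot dx$ by at most the same amount. So (12) and (13) give (14).

For any other piece, the last step has length at least $|y'-y|/2$, and $\langle y\rangle<|y'-y|/(2\delta)$. Hence $v(y)\cdot(y'-y)+\mathcal A([y,y'])\le C|y'-y|^2\le4Cs\mathcal E$. Together with (12), this again gives (14).

*Step 5: summing around a cycle.* Take a simple cycle starting at $x_0$. If it stays in $B(x_0,\delta\langle x_0\rangle)$, it is a single piece, and

$$G=\sum_i\big(v(x_i)-v(x_0)\big)\cdot\Delta_i\le L\ell\min\{\ell,\delta\langle x_0\rangle\}.$$

By (12), either $\ell^2\le2\zeta^2\mathcal E$ or $\langle x_0\rangle\ell\le2\beta_*\mathcal E$. In both cases $G\le(2L\delta\beta_*+o(1))\mathcal E$.

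Otherwise, cut the cycle into consecutive pieces. Each ends at the first vertex outside its ball, or on returning to $x_0$. A piece that exits its ball has $\ell\ge\delta\langle y\rangle$, so $\langle y\rangle^2\le C\mathcal E$ by (12). The first piece exits. Only the last can fail to do so, and then $\langle y\rangle\le2\langle x_0\rangle$.

So the sum of $\langle y\rangle^2$ over pieces is at most $5C$ times the total $\mathcal E$. Sum (14), and apply Step 1 to the polygon formed by the chords. Taking $\eta$ and $\delta$ small proves the lemma. ■

*Proof of part 1.* If $c<c_*$, choose $\chi'>\chi$ with $2\alpha\chi'<\kappa$. By Lemma A.3, w.h.p. (11) is nonpositive for every cycle. ■

*Proof of part 2.* Now $p:=\kappa/\chi<2\alpha$. Fix $\eta\in(0,1)$. Let a bar denote the average over a uniform shift $u\in B(0,\delta)$. By (5) and continuity, we can choose a closed polygon $\gamma$ and $\delta>0$ such that

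$$G_0:=\overline{\oint_{\gamma+u}v\cdot dx}>0,\qquad \mathcal E_0:=\kappa\,\overline{\oint_{\gamma+u}\rho^{-1/d}|dx|}\le(1+\eta)pG_0 .$$

*The walks.* Take constants $1<U<V$. Place points $z_1,\dots,z_J$ along $\gamma$ at arc-length spacing $Us$, allowing one shorter gap. Call $j$ *occupied* if $B_j=B(z_j+u,Vs)$ contains a sample point, and let $y_j$ be the one nearest the centre.

The closed walk $P_u$ visits the points $y_j$ in cyclic order. It links consecutive occupied indices by the cheapest path with intermediate vertices in $B_j$. It jumps directly across each run of unoccupied indices. If no index is occupied, the walk is empty.

*Their cost.* The balls $B(z_j+u,Us)$ overlap a bounded number of times, the bound depending only on $\gamma$. So $t$ given indices are all unoccupied with probability at most $\exp(-c_3\max\{V^d,tU^d\})$. A jump across them has length at most $(t+3)Vs$. Since $J=O(1/s)$, the expected contribution of jumps to $\mathcal E$ tends to zero as $n\to\infty$ and then $V\to\infty$.

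After rescaling by $1/s$, the sample in $B(z_j+u,2Vs)$ approaches a Poisson process of intensity $a=\rho(z_j+u)$ in total variation, uniformly in $j$ and $u$. The sum of squared steps in a link, divided by $s^2$, is a function of this configuration bounded by $9V^2$.

All but $O(1)$ links have $|z_{j+1}-z_j|=Us$. For these, the Poisson expectation tends to $\mathbb ET_a(0,Ue_1)$ as $V\to\infty$, by domination with $|q(0)-q(Ue_1)|^2$. By (2), $\mathbb ET_a(0,Ue_1)/U\to\kappa a^{-1/d}$ as $U\to\infty$, uniformly for $a$ in compact subsets of $(0,\infty)$. The total over links is a Riemann sum. Choosing $U$ and then $V$ large therefore gives

$$\limsup_n\mathbb E\bar{\mathcal E}\le(1+\eta)\mathcal E_0\le(1+\eta)^2pG_0.\tag{15}$$

*Their gain.* We have $|G(P_u)-\oint_{P_u}v\cdot dx|\le Ls\mathcal E/2$. The difference between $P_u$ and $\gamma+u$ is a sum of closed loops, one for each link or jump. A closed loop of length $l$ has circulation at most $Ll^2$ in absolute value.

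The number of sample points in $B_j$ has bounded second moment, and the run lengths have exponential tails. So the squared lengths of these loops have expected sum $O(Js^2)=O(s)$. The walk is empty with vanishing probability. Hence $\bar G\to G_0$ in $L^1$.

By Lemma A.3, w.h.p. $\bar{\mathcal E}\ge(1-\eta)pG_0$. Fix $p'\in(p,2\alpha)$. Markov's inequality for $(\bar{\mathcal E}-(1-\eta)pG_0)_+$, with (15), gives

$$\limsup_n\mathbb P(\bar{\mathcal E}>p'G_0)\le\frac{4\eta p}{p'-p}.\tag{16}$$

*Packing.* The walk $P_u$ leaves a sample point $x$ at most $\#\{j:x\in B_j\}$ times. Averaged over $u$, this is at most $J(Vs/\delta)^d\le C_1s^{d-1}$.

Multiply the averaged matrix of edge counts by $s^{1-d}/C_1$. Each row sum then equals the corresponding column sum and is at most one. Filling the diagonal makes the matrix doubly stochastic, and hence a mixture of permutations. By (7) and (11),

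$$\hat F-\hat I\ge\frac{s^{1-d}}{C_1}\cdot\frac{2\varepsilon\bar G-s\bar{\mathcal E}}{n\varepsilon^2}=\frac{s^2}{C_1\varepsilon^2}\Big(\frac{2\varepsilon}s\bar G-\bar{\mathcal E}\Big).$$

Outside the event in (16), the right side is w.h.p. at least $(2\alpha-p')G_0/(2C_1\alpha^2)>0$. Since $\eta$ was arbitrary, part 2 follows. ■

*Proof of Remark 2.* Centre the isotropic Gaussian at $0$, with variance $\sigma^2$. Gradients have no circulation, so we may replace $v$ by $Ax$. Then

$$\chi\le\|A\|_{\rm op}\max_x|x|\rho(x)^{1/d}=\|A\|_{\rm op}\sqrt{d/(2\pi e)}.$$

Equality follows by approximating the circle of radius $\sigma\sqrt d$ in a top singular plane of $A$.

It remains to show that $\kappa_d\ge\sqrt{2d/(\pi e)}$. For $0<t<\sqrt{2\pi ed}$ we have $\int e^{tx_1-\pi e|x|^2}dx<1$. By Mecke's formula, the sum of $\exp(t\,x_{\rm end}\cdot e_1-\pi e\sum|\Delta_i|^2)$ over self-avoiding Poisson paths from the origin has finite mean. Its terms are therefore almost surely bounded, so (2) gives $\kappa_d\ge t/(\pi e)$. ■

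### A.4 Proof of Theorem 4: Worst-case number of seeds

*Upper bound.* Let $P$ and $\hat P$ be the true and empirical laws of $(X,Y)$. Put $\Gamma=P|X-Y|^2-W^2\le\varepsilon^2$, and define $\hat\Gamma$ likewise. By Kantorovich duality, $\Gamma=\inf_\varphi Pf_\varphi$ and $\hat\Gamma=\inf_\varphi\hat Pf_\varphi$, where

$$f_\varphi(x,y)=2\big(\varphi(x)+\varphi^*(y)-x\cdot y\big)\in[0,6d].$$

Here $\varphi$ ranges over convex $\sqrt d$-Lipschitz functions on the cube with $\varphi(0)=0$, and $\varphi^*$ is the conjugate over the cube. By Bronshtein's theorem [12], this class has uniform $\tau$-nets of logarithmic size $O(\tau^{-d/2})$. The same holds for the functions $f_\varphi$.

Fix $\delta\in(0,1/3)$. For each $t\in(0,6d]$, take such a net $\mathcal N_t$ of accuracy $\delta t$, constant on dyadic ranges of $t$. Set

$$\Xi_t=\max_{g\in\mathcal N_t}\big((1-\delta)P(g>t)-\hat P(g>t)\big)_+ .$$

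An event with probability $p$ and empirical frequency $\hat p$ satisfies $\mathbb Ee^{\delta n((1-\delta)p-\hat p)}\le1$. Hence

$$\mathbb E\,\Xi_t\le\min\Big\{1,\frac{\log(1+|\mathcal N_t|)}{\delta n}\Big\}\le\min\Big\{1,\frac{C(\delta t)^{-d/2}}{\delta n}\Big\}.$$

Integrating gives $\int_0^{6d}\mathbb E\,\Xi_t\,dt\le C\delta^{-2}r_n$. Approximating any $f=f_\varphi$ within $\mathcal N_t$ gives

$$\hat P\big(f>(1-\delta)t\big)\ge(1-\delta)P\big(f>(1+\delta)t\big)-\Xi_t .$$

Integrate in $t$ and take infima to obtain $\hat\Gamma\ge(1-3\delta)\Gamma-\int\Xi_t\,dt$. Since also $\mathbb E\hat\Gamma\le\Gamma$,

$$\mathbb E|\hat\Gamma-\Gamma|\le2\,\mathbb E(\Gamma-\hat\Gamma)_+\le6\delta\varepsilon^2+C\delta^{-2}r_n .$$

Choose $\delta=(r_n/\varepsilon^2)^{1/3}$. If this is at least $1/3$, the claim is immediate from $\mathbb E|\hat W^2-W^2|\le2\varepsilon^2$. Otherwise the last display has the required order. So does the remaining error, $\mathbb E\big|(\hat P-P)|X-Y|^2\big|\le\sqrt{d\varepsilon^2/n}$.

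*Lower bound.* First let $X=0$. Compare $Y=0$ with the law that puts $Y=e_1$ with probability $\varepsilon^2$ and $Y=0$ otherwise. The values of $W^2$ differ by $\varepsilon^2$. If $n\le\varepsilon^{-2}$, both laws produce the all-zero sample with probability at least $1/4$. So every estimator has risk at least $\varepsilon^2/8$ under one of them.

Next, place $J=\lfloor1/(4\varepsilon)\rfloor^d$ sites $a_j$ on a grid of spacing $4\varepsilon$ starting at the origin, and put $b_j=a_j+\varepsilon e_1$. Given probability vectors $p,p'$, let $(X,Y)$ equal $(a_j,b_j)$ with probability $p_j/2$ and $(b_j,a_j)$ with probability $p_j'/2$. Distinct atoms are at least $\varepsilon$ apart, and all excess mass can move within its own pair. Thus $W^2=\frac12\varepsilon^2\|p-p'\|_1$.

Samples of $(X,Y)$ can be simulated from samples of $p$ and $p'$. Jiao, Han and Weissman [13, Theorem 3] show that the minimax squared error for estimating $\|p-p'\|_1$ is at least of order $J/(n\log n)$ when $n\gtrsim J/\log J$ and $\log n\lesssim\log J$. Their sample size is Poisson, but a Poisson sample of mean $2n$ contains $n$ draws w.h.p.

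At $n=\lfloor\varepsilon^{-d}/\log(1/\varepsilon)\rfloor$ this bound is a positive constant. Estimates may be clipped to $[0,2]$, so the absolute error is also bounded below by a constant. Fewer samples cannot help. ■

## B Related Work

**Data attribution.** Wasserstein influence and the estimator (1) are from [1], which does not analyse the number of seeds. Vary et al. [14] study how training noise and finite sampling affect the validation of attribution against expected outputs.

**Empirical optimal transport.** The population limit $I_\varepsilon\to D$ belongs to the standard tangent-space theory [4]. Smoothing followed by a flux estimate is borrowed from the PDE approach to random matching [15]. The double-integral formula for $\mathcal W_2^2$ behind (10) is classical [16].

Plug-in rates for general laws are in [9, 10], and Kato and Wang [17] treat independent samples with vanishing separation. Coupling bounds and debiased estimators are developed in [18, 19]. Our upper bound in Theorem 4 uses the idea of optimistic rates for nonnegative losses [20]. Reducing Wasserstein estimation to $L_1$ estimation follows Niles-Weed and Rigollet [21].

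**Planted matchings.** The closest work is by Kunisky and Niles-Weed [7], extended by Schwengber and Oliveira [22]. They count mismatches when a cloud is perturbed by independent noise. The scale $n\varepsilon^d$ and the analysis through profitable cycles appear there. Our results concern the cost of the matching and allow displacements that depend on position, for which Theorem 3 exhibits a different mechanism.

**Monge gap and percolation.** For deterministic responses, $\varepsilon^2(\hat F-\hat I)$ is the empirical Monge gap [23] of the map $x\mapsto x+\varepsilon v(x)$. Theorem 3 thus gives the sharp sample size at which this gap first detects that the map is not optimal. The metric $\rho^{-1/d}|dx|$ is the known limit of shortest paths through a sample [24, 25].
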